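# ON THE RATE OF CONVERGENCE NEEDED FOR EFFICIENT ESTIMATION IN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

We consider regression with independent errors whose unknown distribution has mean zero, finite variance and finite Fisher information. The covariate distribution is unknown but comparable to a known one, and no structure is imposed on the set of regression functions. We ask what a rate of convergence $r_n$ for the regression function implies about smooth functionals with a bounded gradient. For mildly regular sequences, this rate and a merely consistent estimate of the efficient gradient guarantee efficient estimation in every such model if and only if $\sum_{m=n}^{n^2}m^{-1/2}r_m^2\to0$. Thus $n^{-1/4}(\log n)^{-\lambda}$ suffices exactly when $\lambda>1/2$, and $o(n^{-1/4})$ does not suffice. If the gradient can be estimated at a rate $s_n\to0$ with $s_n\ge r_n$, we also determine the best rate for the functional that can be guaranteed in all such models. In it, the usual product $r_ns_n$ is replaced by an explicit integral.

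*Key words and phrases.* Semiparametric regression, efficient influence function, product rate condition, balancing weights, chaining.

## 1. Introduction

Suppose we observe independent copies of a pair $(Y,Z)$, where $Z$ takes values in a Borel subset of a Euclidean space and

$$Y=\xi(Z)+\varepsilon. \tag{1.1}$$

The error $\varepsilon$ is independent of $Z$. Its distribution $F$ belongs to the set $\mathfrak F_0$ of distributions with mean zero, finite variance $\sigma^2$ and finite Fisher information $J=\int\ell^2\,dF$, where $\ell=-f'/f$. The covariate has distribution $G$. The parameter $\theta=(\xi,G,F)$ ranges over a product $\Xi\times\mathfrak G\times\mathfrak F_0$, and we wish to estimate a real functional $\chi(\xi,G)$.

Schick (1993) calculated the efficient influence functions of such functionals and gave a general construction of efficient estimates. His construction needs a stable estimate of $\xi$ with rate $n^{-\alpha}$, $\alpha>1/4$ (his Condition R), and a stable, consistent estimate of the gradient of $\chi$ (Condition S). It also needs a bias term involving both estimates to be negligible (Condition T). He identifies this last condition as the hard one and verifies it model by model.

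The standard general way of verifying such a condition is the Cauchy–Schwarz inequality. If $\xi$ and the gradient are estimated at rates $r_n$ and $s_n$, one requires $r_ns_n=o(n^{-1/2})$; see Chernozhukov et al. (2018). Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that this product cannot be improved when one is only given two fitted functions and bounds on their errors. Yet in the partly linear model with a Lipschitz component, Schick needed no rate at all for the gradient. This raises the question of when a rate for the regression function is enough by itself.

We answer it for smooth functionals with a bounded gradient, for covariate distributions whose $L_2$ norms are equivalent on $\Xi-\Xi$, and for sequences such that $r_n$ decreases to zero and $nr_n^3$ does not decrease. The rate $r_n$ and a consistent estimate of the efficient gradient guarantee an efficient estimate in every such model if and only if

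$$\sum_{m=n}^{n^2}\frac{r_m^2}{\sqrt m}\to0. \tag{1.2}$$

Every rate $n^{-\alpha}$ with $\alpha>1/4$ satisfies (1.2). In this setting, therefore, Condition T and the stability requirements are not needed for the existence of efficient estimates. For linear models and linear functionals, the estimate of the gradient need not be assumed either. If (1.2) fails, there is a model in which no estimate has a limit distribution at the $\sqrt n$-rate at every parameter.

The criterion is a special case of a result for two rates $r_n\le s_n$ of this regularity. Let $N(t)=\min\{m:r_m\le t\}$ be the sample size needed to reach accuracy $t$. We show that $\chi$ can be estimated at the rate $n^{-1/2}+\delta_n$, where

$$\delta_n=\int_0^{r_n}\min\Big\{s_n,\ t\sqrt{N(t)/n}\Big\}\,dt. \tag{1.3}$$

If $s_n\to0$, there is a model in which the error cannot be made $o_P(\delta_n)$. For $r_n=n^{-\alpha}$ and $s_n=n^{-\alpha'}$ with $0\le\alpha'<\alpha\le1/3$,

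$$\delta_n\asymp\begin{cases}n^{-2\alpha},&\alpha>1/4,\\ n^{-1/2}\log n,&\alpha=1/4,\\ n^{-(\alpha+\alpha'-4\alpha\alpha')/(1-2\alpha)},&\alpha<1/4.\end{cases}$$

In each case $\delta_n=o(r_ns_n)$.

The idea comes from Section 8 of Schick (1993). There the regression function is estimated on $n^{1/3}$ intervals, but the weights applied to the residuals are centered on $n^{2/3}$ intervals. The second partition is the one the regression estimate would use with $n^2$ observations. An arbitrary estimate has no partitions. However, its accuracy at sample sizes larger than $n$ limits the number of possibilities for the fine structure of $\xi$, and weights can be chosen to cancel all of them at once.

The closest earlier work concerns balancing weights. Hirshberg and Wager (2021), extending Athey, Imbens and Wager (2018), obtain efficient estimates of linear functionals of a conditional mean with no rate for the gradient. They assume that the error of the regression estimate lies in a multiple of an absolutely convex Donsker class, and they remark informally that this is essentially equivalent to an $o_P(n^{-1/4})$ rate. Our results show what a rate does imply: no Donsker class is needed, while $o(n^{-1/4})$ is not enough.

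Gu, Yin, Cai and Fan (2026) balance a possibly nonconvex working class. They bound the error by $n^{-1/2}$ plus the approximation error of the class and the square of its Rademacher critical radius. Hu and Simchi-Levi (2026) give the minimax risk for two classes with such error budgets. These bounds also improve on the product, but they involve the Rademacher complexity of a given class, about which we assume nothing. For Hölder classes see Robins et al. (2009) and Newey and Robins (2018).

Our construction is an existence proof. It uses sample splitting as in Schick (1986), and it is not computationally practical. The necessity of (1.2) refers to the collection of all models; a particular model may require less.

Section 2 states the results and Section 3 gives examples. The estimates are constructed in Section 4, the lower bound is proved in Section 5, and (1.2) is derived in Section 6. Three auxiliary proofs are deferred to Section 7.

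NOTATION. We write $\|x\|_G$ for the norm of $L_2(G)$ and $[y]_t=\max(-t,\min(y,t))$. Given $Z_1,\dots,Z_n$, a function is identified with the vector of its values at these points. For a vector $\gamma$ we put $P_n\gamma=n^{-1}\sum_i\gamma_i$, $\|\gamma\|_n^2=P_n\gamma^2$ and $\|\gamma\|_\infty=\max_i|\gamma_i|$. The letter $C$ denotes constants which may depend on $\theta$ but not on $n$, $j$ or $k$. Estimated functions are assumed to be jointly measurable in the data and their argument.

## 2. Assumptions and results

Fix a known covariate distribution $G_0$ and write $\|x\|=\|x\|_{G_0}$. Let $\Xi$ be any set of $G_0$-square integrable functions. We consider functionals

$$\chi(x,G)=\int\mu_x\,dG,\qquad x\in\Xi,$$

where $\mu_x$ is a known function of $z$ for each $x$. It may be constant in $z$, as when $\chi$ is a regression coefficient. The following assumptions refer to a fixed $\theta=(\xi,G,F)$ with $F\in\mathfrak F_0$.

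**2.1 ASSUMPTION.** For some $C$ and all $x,y\in\Xi$, $\ C^{-1}\|x-y\|\le\|x-y\|_G\le C\|x-y\|$.

**2.2 ASSUMPTION.** The function $\mu_\xi$ belongs to $L_2(G)$. There are a bounded function $v=v_\theta$ and a constant $C$ such that, for all $x,y\in\Xi$ within distance $1/C$ of $\xi$,

$$\|\mu_x-\mu_y\|_G\le C\|x-y\|, \tag{2.1}$$

$$\Big|\int\big(\mu_x-\mu_\xi-v\,(x-\xi)\big)\,dG\Big|\le C\|x-\xi\|^2. \tag{2.2}$$

We call $v$ a *gradient*. With $\bar v=\int v\,dG$, put

$$\psi_\theta=\mu_\xi(Z)-\chi(\xi,G)+\big(v(Z)-\bar v\big)\frac{\ell(\varepsilon)}J+\bar v\varepsilon .$$

An estimate has *influence function* $\psi_\theta$ if it equals $\chi(\xi,G)+P_n\psi_\theta+o_P(n^{-1/2})$.

Let $\mathscr V\subset L_2(G)$ be the closed linear space of directions in which the model allows $\xi$ to move. We call $v$ the *efficient gradient* if

$$w=(v-\bar v)/J+\sigma^2\bar v\in\mathscr V. \tag{2.3}$$

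In that case $\psi_\theta$ is the efficient influence function (3.4) of Schick (1993), provided that $G$ is locally unrestricted or that $\mu_\xi$ is constant.

**2.3 DEFINITION.** A *rate* is a nonincreasing sequence $\{r_n\}$ such that $r_1=1$ and $nr_n^3$ is nondecreasing.

Sequences faster than $n^{-1/3}$ are excluded only for convenience, since $n^{-1/3}$ already satisfies (1.2). Let $\{r_n\}$ and $\{s_n\}$ be rates with $r_n\le s_n$ and $r_n\to0$, and define $\delta_n$ by (1.3). Let $\hat\xi_n$ be an estimate with values in $\Xi$, based on $n$ observations. Let $\hat v$ be an estimate of $(v(Z_1),\dots,v(Z_n))$, based on $Z_1,\dots,Z_n$ and an independent sample of size $2n$.

CONDITION R. $\|\hat\xi_n-\xi\|=O_P(r_n)$, both under $\theta$ and under $(\xi,G_0,N(0,1))$.

CONDITION S. $\|\hat v-v\|_n=O_P(s_n)$ under $\theta$.

Condition S always holds with $\hat v=0$ and $s_n=1$. We call $\hat v$ *consistent* if $\|\hat v-v\|_n=o_P(1)$.

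**2.4 THEOREM.** *There is an estimate $\hat\chi_n$, determined by $\Xi$, $G_0$, $\mu$, the auxiliary estimates and the two rates, with the following properties at every $\theta$ at which Assumptions 2.1 and 2.2 and Conditions R and S hold.*

(a) $\hat\chi_n-\chi(\xi,G)=O_P(n^{-1/2}+\delta_n)$.

(b) *If $\sqrt n\,\delta_n\to0$ and $\hat v$ is consistent, then $\hat\chi_n$ has influence function $\psi_\theta$.*

By a *problem* we mean a parameter set $\Xi\times\mathfrak G\times\mathfrak F_0$ with $G_0\in\mathfrak G$, together with a functional and gradients satisfying Assumptions 2.1 and 2.2 at every $\theta$. In a problem, Condition R holds everywhere exactly when $\|\hat\xi_n-\xi\|_G=O_P(r_n)$ at every $\theta$. No uniformity is required.

**2.5 THEOREM.** *Suppose also that $s_n\to0$, and let $a_n>0$ satisfy $\limsup\delta_n/a_n>0$. Then there is a problem in which Conditions R and S hold at every $\theta$, with $v$ the efficient gradient, and in which no estimate $\hat\chi_n$ makes $(\hat\chi_n-\chi)/a_n$ converge in distribution at every $\theta$.*

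*In this problem $Z\in[0,1]$, the regression functions are uniformly bounded, the covariate densities lie between $1/2$ and $2$, and $\chi=\int_0^1\xi(z)\,dz$.*

The choice $a_n=\delta_n$ rules out an error $o_P(\delta_n)$. The choice $a_n=n^{-1/2}$ shows that the requirement $\sqrt n\,\delta_n\to0$ in Theorem 2.4(b) cannot be relaxed.

**2.6 THEOREM.** *Let $\{r_n\}$ be a rate tending to zero.*

(a) *Suppose (1.2) holds. In every problem in which Condition R holds and some $\hat v$ is consistent at every $\theta$, there is an estimate with influence function $\psi_\theta$ at every $\theta$.*

(b) *Suppose (1.2) fails, and let $0<\alpha'<1/4$. There is a problem in which Condition R holds at every $\theta$, Condition S holds at every $\theta$ for the efficient gradient with $s_n=n^{-\alpha'}$, and no estimate makes $\sqrt n(\hat\chi_n-\chi)$ converge in distribution at every $\theta$.*

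Some form of consistent estimation of the influence function is needed for efficiency; see Klaassen (1987). In linear models it is automatic. The next result adapts an observation of Hirshberg and Wager (2021).

**2.7 PROPOSITION.** *Suppose $\Xi$ is a linear space, $x\mapsto\mu_x$ is linear and $r_n=o(n^{-1/4})$. Then there is an estimate $\hat v$ which is consistent at every $\theta$ at which Assumptions 2.1 and 2.2, Condition R and (2.3) hold, where $\mathscr V$ is the closure of $\Xi$ in $L_2(G)$.*

**2.8 REMARK.** Theorem 2.4 is a pointwise statement. If the functional permits, one may take $\Xi=L_2(G_0)$ and let $\hat\xi_n$ be any regression procedure. The conclusion then holds wherever the assumptions do, without a description of the functions for which the procedure works. This does not conflict with the lower bounds for the product $r_ns_n$ cited above. Those bounds concern fitted functions at one sample size, whereas we use the procedure at all sample sizes and under the reference design.

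**2.9 REMARK.** Lemma 4.2 below yields an entropy bound of order $t^2N(t)$. The corresponding Dudley integral is finite exactly when $\sum_m m^{-1/2}r_m^2<\infty$. Condition (1.2) is weaker, as $r_n^2\asymp(\sqrt n\log n\log\log n)^{-1}$ shows.

## 3. Examples

Throughout this section $Z=(U,W)$, where $W\in[0,1]^d$ has a density that is bounded and bounded away from zero. The function $\pi(W)=E(U\mid W)$ is not assumed to be smooth.

**3.1 Partly linear regression.** Let $U$ be bounded and $H=E(U-\pi(W))^2>0$. Let $\Xi$ consist of all functions $x=bu+t(w)$ with $t$ square integrable, and put $\mu_x=b$. Since

$$\|x\|_G^2=b^2H+E\big(b\pi(W)+t(W)\big)^2\asymp b^2+\int t^2,$$

Assumptions 2.1 and 2.2 hold with $v=(u-\pi(w))/H$, for any $G_0$ of the same type. By Proposition 2.7 and the proof of Theorem 2.6(a), any estimate of $\xi=\beta u+\tau(w)$ satisfying Condition R and (1.2) yields an estimate of $\beta$ with influence function $v(Z)\ell(\varepsilon)/J$. It is efficient in every submodel whose directions for $\tau$ are dense in $L_2$.

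For instance, let $\beta$ range over a bounded interval and $\tau$ over a uniformly bounded class whose $L_2$ metric entropy at radius $t$ is $O(t^{-\kappa})$, $1\le\kappa<2$. Lemma 5.1 gives Condition R with $r_n=n^{-1/(2+\kappa)}$. Such a class need not be Glivenko–Cantelli. It may contain all translates modulo one of the indicator of the Smith–Volterra–Cantor set, and one of these vanishes on any given finite sample.

**3.2 Average treatment effect.** Let $U\in\{0,1\}$, let $\pi$ be bounded away from 0 and 1, and put $\mu_x=x(1,w)-x(0,w)$ on $\Xi=L_2(G_0)$. Then $v=u/\pi(w)-(1-u)/(1-\pi(w))$. Again Condition R and (1.2) alone give an estimate with influence function $\psi_\theta$.

**3.3 Comparison of regression functions.** With the same designs, let $\Xi$ consist of the functions $x=(1-u+bu)t(w)$ with $t\ne0$, and put $\mu_x=b$. This set is not convex. Schick (1993, Section 9) treats it with $U$ and $W$ independent and $t$ Lipschitz on $[0,1]$. At $(b,t)=(\beta,\tau)$, take a bounded $c$ with $Ec(W)\tau(W)=1$ and put

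$$v=c(w)\Big(\frac u{\pi(w)}-\beta\,\frac{1-u}{1-\pi(w)}\Big).$$

The map $x\mapsto b$ is locally Lipschitz, and

$$\int v\,(x-\xi)\,dG=(b-\beta)\big(1+Ec(W)(t-\tau)(W)\big).$$

Hence Assumption 2.2 holds, and Theorem 2.4 applies without the independence of $U$ and $W$.

## 4. Construction of the estimates

We first discretize (1.3). For $j\ge0$ put $N_j=N(2^{-j})$ and $h_j=4^{-j}N_j$. For a given $n$, let $p$ be the first $j$ with $N_j>n$, so that $2^{-p}<r_n\le2^{1-p}$. Let $q$ be the first $j\ge p$ with $h_j\ge ns_n^2$. Set

$$c_j=\min\big\{s_n,\sqrt{h_j/n}\big\},\qquad b_n=\sum_{j=p}^q2^{-j}c_j. \tag{4.1}$$

Thus $c_j=\sqrt{h_j/n}$ for $p\le j<q$, and $c_q=s_n$.

**4.1 LEMMA.**

(i) $h_j\ge2^j$ *and* $\sum_{i\le j}h_i\le4h_j$.

(ii) $c_j\ge2^{-j}$ *for* $j\ge p$, *and* $\sum_{j=p}^qc_j\le6s_n$.

(iii) $b_n/4\le\delta_n\le4b_n$ *and* $r_n^2\le4b_n$.

(iv) $\delta_n\le C\delta_m$ *for* $n\le m\le5n$.

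PROOF. We have $8^{-j}N_j\ge N_jr_{N_j}^3\ge1$. For $1\le i\le j$ we have $N_i\ge2$, and so

$$8^{-j}N_j\ge(N_i-1)\,r_{N_i-1}^3\ge 8^{-i}N_i/2.$$

Hence $h_i\le2^{i-j+1}h_j$ for $0\le i\le j$. This gives (i) and also $\sum_{i\le j}\sqrt{h_i}\le5\sqrt{h_j}$. Applying the latter with $j=q-1$ when $q>p$ gives the second part of (ii). The first part follows from $s_n\ge r_n>2^{-j}$ and $N_j>n$.

The integrand of (1.3) is at most $2c_j$ on $(2^{-j},2^{1-j}]$ and at least $c_j/2$ on $(2^{-j-1},2^{-j}]$. Also $\sum_{j>q}2^{-j}c_j\le2^{-q}s_n\le b_n$ and $b_n\ge4^{-p}$. This proves (iii).

For (iv), note that $s_n\le 5^{1/3}s_m$ and $r_n\le5^{1/3}r_m$. The part of $\delta_n$ coming from $(0,r_m)$ is therefore at most $\sqrt5\,\delta_m$. On $[r_m,r_n]$ we have $N(t)\le m$, so the remaining part is at most $Cr_m^2\le C\delta_m$. □

Next we extract finite sets of functions from the regression estimate. Let $P_x$ denote sampling under $(x,G_0,N(0,1))$, and for $k=1,2,\dots$ put

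$$\Xi_k=\big\{x\in\Xi:\ \|x\|\le k,\ \ P_x(\|\hat\xi_m-x\|>kr_m)\le\tfrac12\text{ for all }m\big\}.$$

These sets increase with $k$, and Condition R implies that $\xi$ belongs to one of them. They are maxisets in the spirit of Kerkyacharian and Picard (2002). The following lemma reverses the usual derivation of minimax bounds from entropy [Birgé (1983), Yang and Barron (1999)].

**4.2 LEMMA.** *There are sets $S_{k,j}\subset\Xi_k$ with at most $\exp(72k^2h_j)$ elements such that each point of $\Xi_k$ is within $2^{1-j}k$ of $S_{k,j}$.*

PROOF. Let $S_{k,j}$ be a maximal subset of $\Xi_k$ with pairwise distances exceeding $2^{1-j}k$. It has the covering property, and $S_{k,0}$ has at most one element.

Consider $M$ points of $S_{k,j}$ within $2^{2-j}k$ of one point $y\in S_{k,j-1}$. With $N_j$ observations, the estimate $\hat\xi_{N_j}$ identifies each of them with probability at least $1/2$. The Kullback–Leibler divergence of each from $y$ is at most $N_j(2^{2-j}k)^2/2=8k^2h_j$. Fano's inequality gives $\frac12\log M\le\log2+8k^2h_j$, so $\log M\le18k^2h_j$. Now sum over the levels and use Lemma 4.1(i). □

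Assume for the moment that we have three independent samples of size $n$. The first gives $\hat\xi=\hat\xi_n$. The first two, with the covariates of the third, give $\hat v$. The symbols $P_n$ and $\|\cdot\|_n$ refer to the third sample.

A *$k$-chain* is a sequence $x_{p-1},\dots,x_{q-1}$ such that

$$x_{p-1}=\hat\xi,\qquad x_j\in S_{k,j},\qquad\|x_j-x_{j-1}\|\le6k2^{-j},\qquad p\le j<q.$$

Put $t_j=2^{-j}/c_j$. For $\gamma\in\mathbb R^n$ define

$$I_k(\gamma)=\max\Big|\sum_{j=p}^{q-1}P_n\Big(\gamma\,[x_j-x_{j-1}]_{t_j}-[\mu_{x_j}-\mu_{x_{j-1}}]_{t_j}\Big)\Big|,$$

where the maximum is over all $k$-chains and is zero if there is none. Let $\hat\gamma$ be the minimizer of least Euclidean norm of the convex function

$$\Lambda(\gamma)=b_n\|\gamma\|_\infty+(2^{-q}+n^{-1/2})\,\|\gamma-\hat v\|_n+\sum_{k\le r_n^{-1/2}}k^{-4}I_k(\gamma).$$

With $\hat\varepsilon=Y-\hat\xi(Z)$, our first estimate is

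$$\tilde\chi=P_n\big(\mu_{\hat\xi}+\hat\gamma\hat\varepsilon\big).$$

Truncating the links of a chain is a familiar device in empirical process theory [Ossiander (1987)], and Bartl and Mendelson (2025) combine chaining with robust estimates of means. Here it lets us work with $L_2$ nets alone. The parts removed by truncation need to be controlled only along the one chain that leads to $\xi$.

**4.3 PROPOSITION.** *Under Assumptions 2.1 and 2.2 and Conditions R and S,*

$$\tilde\chi=P_n(\mu_\xi+v\varepsilon)+O_P(\lambda_n),\qquad\lambda_n=b_n+n^{-1/2}\|\hat v-v\|_n.$$

PROOF. We first show that $\Lambda(v)=O_P(\lambda_n)$. For $k\le r_n^{-1/2}$, every point of a $k$-chain is within $12kr_n\le12r_n^{1/2}$ of $\hat\xi$. Thus, on an event determined by $\hat\xi$ whose probability tends to one, all these points lie in the neighborhood of Assumption 2.2. We argue conditionally on $\hat\xi$ on this event.

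At level $j$ there are at most $\exp(144k^2h_j)$ links $(x,y)=(x_j,x_{j-1})$. For each of them the function

$$g=v\,[x-y]_{t_j}-[\mu_x-\mu_y]_{t_j}$$

satisfies $|g|\le Ct_j$ and $\|g\|_G\le Ck2^{-j}$. For $K$ functions bounded by $A$ and with $L_2(G)$ norms at most $B$, Lemma 19.33 of van der Vaart (1998) states that

$$E\max\Big|P_ng-\int g\,dG\Big|\le C\Big(B\sqrt{\frac{\log(1+K)}n}+A\,\frac{\log(1+K)}n\Big).$$

In our case the right-hand side is at most $Ck^2(2^{-j}c_j+t_jc_j^2)=2Ck^22^{-j}c_j$.

Since $|y-[y]_t|\le y^2/t$, the truncation errors of a link satisfy

$$\int\big|x-y-[x-y]_{t_j}\big|\,dG+\int\big|\mu_x-\mu_y-[\mu_x-\mu_y]_{t_j}\big|\,dG\le Ck^22^{-j}c_j. \tag{4.2}$$

Without truncation the integrals $\int g\,dG$ telescope along a chain. By (2.2), applied to both ends, their sum is at most $C(k^2r_n^2+\|\hat\xi-\xi\|^2)$ in absolute value. Adding these bounds and using Lemma 4.1(iii), we obtain

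$$E\big(I_k(v)\mid\hat\xi\big)\le C\big(k^2b_n+\|\hat\xi-\xi\|^2\big).$$

So the last term of $\Lambda(v)$ is $O_P(b_n)$. The first is $O(b_n)$ because $v$ is bounded. Also $2^{-q}\|\hat v-v\|_n=O_P(2^{-q}s_n)=O_P(b_n)$. Therefore

$$\Lambda(\hat\gamma)\le\Lambda(v)=O_P(\lambda_n),\qquad(2^{-q}+n^{-1/2})\|\hat\gamma-v\|_n\le2\Lambda(v). \tag{4.3}$$

Now write

$$\tilde\chi-P_n(\mu_\xi+v\varepsilon)=P_n\big((\hat\gamma-v)\varepsilon\big)+T,\qquad T=P_n\big(\hat\gamma(\xi-\hat\xi)-\mu_\xi+\mu_{\hat\xi}\big).$$

The vector $\hat\gamma-v$ is independent of the errors of the third sample. Hence the first term is $O_P(n^{-1/2}\|\hat\gamma-v\|_n)=O_P(\lambda_n)$.

Given $\eta>0$, fix $k$ such that $\xi\in\Xi_k$ and $P(\|\hat\xi-\xi\|>kr_n)<\eta$ for all $n$. Take $n$ so large that $k\le r_n^{-1/2}$, and suppose $\|\hat\xi-\xi\|\le kr_n$. Then $\hat\xi$ and the points of $S_{k,p},\dots,S_{k,q-1}$ nearest to $\xi$ form a $k$-chain. Its last point $x$ satisfies $\|\xi-x\|\le4k2^{-q}$; this includes the case $q=p$, in which $x=\hat\xi$. Let $D$ be the sum, along this chain, of the integrands in (4.2). Then

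$$|T|\le I_k(\hat\gamma)+(1+\|\hat\gamma\|_\infty)P_nD+\|\hat\gamma-v\|_n\|\xi-x\|_n+\big|P_n\big(v(\xi-x)-\mu_\xi+\mu_x\big)\big|.$$

Neither $D$ nor $x$ depends on the third sample. Markov's inequality gives $P_nD=O_P(b_n)$ and $\|\xi-x\|_n=O_P(2^{-q})$. By (4.3), the first three terms are $O_P(\lambda_n)$. By Assumption 2.2, the average in the fourth term has conditional mean $O(r_n^2)$ and conditional standard deviation $O(r_nn^{-1/2})$. Both are $O(b_n)$. Since $\eta$ is arbitrary, the proof is complete. □

The estimate $\tilde\chi$ makes no use of the shape of $F$. That information can be added separately.

**4.4 PROPOSITION.** *Suppose Assumptions 2.1 and 2.2 and Condition R hold, $r_n=o(n^{-1/4})$ and $\hat v$ is consistent. Then there is a statistic $A_n$, not depending on $\theta$, such that*

$$A_n=P_n\big((v-\bar v)(\ell(\varepsilon)/J-\varepsilon)\big)+o_P(n^{-1/2}).$$

PROOF OF THEOREM 2.4. Split a sample of size $m$ into three parts of size $n=\lfloor m/3\rfloor$. If $\sqrt n\,\delta_n$ does not tend to zero, use $\tilde\chi$. Part (a) then follows from Proposition 4.3 and Lemma 4.1(iii) and (iv).

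If $\sqrt n\,\delta_n\to0$, then $r_n=o(n^{-1/4})$. Average $\tilde\chi+A_n$ over the three cyclic assignments of the parts. The proof of Proposition 4.4 shows that $A_n=O_P(n^{-1/2})$ whenever $\|\hat v\|_n=O_P(1)$, so (a) holds again. If $\hat v$ is consistent, then $\lambda_n=o_P(n^{-1/2})$, and the two propositions give

$$\tilde\chi+A_n=\chi(\xi,G)+P_n\psi_\theta+o_P(n^{-1/2}).$$

Averaging yields (b). □

## 5. The lower bound

The auxiliary estimates in this section come from a version of the median-of-means tournaments of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

**5.1 LEMMA.** *Let $\mathscr X_n$ be finite sets with $\log|\mathscr X_n|\le nu_n^2$, where $u_n\to0$ and $nu_n^2\to\infty$. Let $D(x,y)=-D(y,x)$ be known functions of one observation with mean $|x-x_*|^2-|y-x_*|^2$ and variance at most $C|x-y|^2$. The seminorm $|\cdot|$, the point $x_*$ and $C$ may be unknown. Then there is an estimate $\hat x\in\mathscr X_n$ with*

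$$|\hat x-x_*|=O_P\Big(u_n+\min_{x\in\mathscr X_n}|x-x_*|\Big).$$

The lemma applies to uniformly bounded regression functions, with $D(x,y)=(Y-x(Z))^2-(Y-y(Z))^2$ and the norm $\|\cdot\|_G$. It also applies to uniformly bounded densities on $[0,1]$, with $D(x,y)=\int(x^2-y^2)-2(x-y)(Z)$ and the Lebesgue $L_2$ norm.

We hide at each scale $2^{-j}$ one binary digit of $Z$ that enters both the regression function and the covariate density. At a single scale this resembles the mixtures used in sparse regression [Cai and Guo (2017)]. Here the biases from all the scales $p,\dots,q$ add up. As in Ritov and Bickel (1990), we combine infinitely many sample sizes in one prior, so that the conclusion holds at a fixed parameter.

PROOF OF THEOREM 2.5. *The model.* By Lemma 4.1(iii) there are $t>0$ and integers $n_1<n_2<\cdots$ with $b_{n_i}\ge ta_{n_i}$. Let $B_i=\{p,\dots,q\}$ be the set of levels belonging to $n=n_i$. Passing to a subsequence, we may assume that the $B_i$ are disjoint and that

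$$s_{n_1}\le\tfrac1{24},\qquad s_{n_{i+1}}\le\tfrac12s_{n_i},\qquad n_{i+1}s_{n_{i+1}}^2\ge2n_is_{n_i}^2. \tag{5.1}$$

For $j\in B_i$, define $c_j$ by (4.1) with $n=n_i$ and put $M_j=\lceil\exp(18n_ic_j^2)\rceil$. Then $1\le n_ic_j^2\le h_j$. By Lemma 4.1(ii), the sum of all the $c_j$ is at most $1/2$.

Let $G_0$ be the uniform distribution on $[0,1]$. Enumerate the Rademacher functions as $R_{j,l}$, where $j\in\bigcup_iB_i$ and $1\le l\le M_j$. Let $\Xi$ consist of all functions

$$\tau+\sum_jz_j2^{-j}R_{j,l_j},\qquad z_j\in\{0,1\},\quad1\le l_j\le M_j,$$

where the supremum norm and the Lipschitz constant of $\tau$ are less than 1. For $\omega=((\zeta_i),(l_j))$ with $\zeta_i\in\{0,1\}$, put

$$g_\omega=\prod_{i:\,\zeta_i=1}\ \prod_{j\in B_i}(1+c_jR_{j,l_j}).$$

Let $\mathfrak G$ consist of the distributions with these densities. They lie between $1/2$ and $2$, and $G_0\in\mathfrak G$.

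Assumptions 2.1 and 2.2 hold with $\mu_x=\int_0^1x$ and $v=1/g$. Every $\xi\in\Xi$ can be moved in every Lipschitz direction. Thus $\mathscr V=L_2(G)$, and $v$ is the efficient gradient.

*Condition R.* Given $n$, omit the terms with $j\ge p$ and replace $\tau$ by a member of a uniform $r_n$-net. This approximates each element of $\Xi$ within $3r_n$. By Lemma 4.1(i), the logarithm of the number of functions obtained is at most

$$C/r_n+\sum_{j<p}20h_j\le C/r_n+80h_{p-1}\le Cnr_n^2,$$

where we used $nr_n^3\ge1$ and $N_{p-1}\le n$. Lemma 5.1 gives Condition R at every $\theta$.

*Condition S.* Let $n_i\le n<n_{i+1}$. Omitting the blocks after $B_i$ changes $g_\omega$ by at most $Cs_{n_{i+1}}\le Cs_n$. By Lemma 4.1(ii) and (5.1), the logarithm of the number of remaining densities is at most

$$\sum_{i'\le i}\ \sum_{j\in B_{i'}}20n_{i'}c_j^2\le120\sum_{i'\le i}n_{i'}s_{n_{i'}}^2\le240\,ns_n^2.$$

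Lemma 5.1 gives an estimate $\hat g\ge1/2$ with $\|\hat g-g\|=O_P(s_n)$. Then $\hat v=1/\hat g$ satisfies Condition S.

*The prior.* Let the coordinates of $\omega$ be independent and uniformly distributed. Let $X_j$ be independent random signs with $EX_j=c_j$, and let $\eta$ be an independent standard normal variable. We associate with $\omega$ the density $g_\omega$, the regression function

$$\xi_\omega=\sum_{i:\,\zeta_i=0}b_{n_i}+\sum_{i:\,\zeta_i=1}\ \sum_{j\in B_i}2^{-j}R_{j,l_j},$$

and the error distribution $F_\omega$ of

$$\eta+\sum_{i:\,\zeta_i=0}\ \sum_{j\in B_i}2^{-j}(X_j-c_j).$$

Then $\xi_\omega\in\Xi$ and $F_\omega\in\mathfrak F_0$. The value of the functional is

$$\chi_\omega=\sum_{i:\,\zeta_i=0}b_{n_i}. \tag{5.2}$$

Under $\omega$ an observation can be described as follows. We have $Y=\eta+\sum_j2^{-j}X_j$. In a block with $\zeta_i=1$, the digit $R_{j,l_j}(Z)$ equals $X_j$. All other digits of $Z$ are independent symmetric signs.

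*The value of $\zeta_i$ cannot be detected from $n_i$ observations.* Fix $i$, write $n=n_i$ and $B=B_i$, and fix the coordinates of $\omega$ belonging to the other blocks. Put $V_I=\eta+\sum_{j\in I}2^{-j}X_j$ for $I\subset B$. An observation is a function of $V_B$, the digits of block $B$, and further independent variables whose distribution is fixed. It therefore suffices to consider $V_B$ and these digits.

Let $Q_0$ be their distribution when $\zeta_i=0$, and $Q_l$ their distribution when $\zeta_i=1$ and $l=(l_j)_{j\in B}$. The density $L_l=dQ_l/dQ_0$ is $2^{|B|}P(X_B=u\mid V_B)$ evaluated at $u=(R_{j,l_j})_{j\in B}$.

Suppose $l$ and $l'$ agree exactly on $I$. Integrating out the digits, we find

$$\int L_lL_{l'}\,dQ_0=2^{|I|}\sum_{u\in\{-1,1\}^I}E\big[P(X_I=u\mid V_B)^2\big].$$

Since $V_B$ is $V_I$ plus a variable independent of $(X_I,V_I)$, Jensen's inequality shows that replacing $V_B$ by $V_I$ does not decrease the right-hand side. Let $\varphi$ be the standard normal density and $y_u=\sum_{j\in I}2^{-j}u_j$. By the convexity of $1/x$,

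$$\frac{E\big[P(X_I=u\mid V_I)^2\big]}{P(X_I=u)^2}=\int\frac{\varphi(y-y_u)^2}{E\varphi(y-y_{X_I})}\,dy\le\max_{u'}e^{(y_u-y_{u'})^2}\le\exp\Big(16\sum_{j\in I}4^{-j}\Big).$$

Moreover $2^{|I|}\sum_uP(X_I=u)^2=\prod_{j\in I}(1+c_j^2)$, and $c_j\ge2^{-j}$. Hence

$$\int L_lL_{l'}\,dQ_0\le\exp\Big(17\sum_{j\in I}c_j^2\Big).$$

For independent uniform $l$ and $l'$, the events $\{l_j=l_j'\}$ are independent and have probabilities $1/M_j$. So the average $\bar Q$ of the product measures $Q_l^n$ satisfies

$$\int\Big(\frac{d\bar Q}{dQ_0^n}\Big)^2dQ_0^n\le\prod_{j\in B}\Big(1+\frac{e^{17nc_j^2}}{M_j}\Big)\le\exp\Big(\sum_{j\in B}e^{-nc_j^2}\Big).$$

Here $nc_j^2\ge2^j$ for $p\le j<q$, and $nc_q^2\ge n^{1/3}$. The bound tends to 1 as $i\to\infty$. Thus the total variation distance between $\bar Q$ and $Q_0^n$ tends to zero, uniformly in the other coordinates of $\omega$.

*Conclusion.* Suppose $(\hat\chi_n-\chi_\omega)/a_n$ converges in distribution for every $\omega$. Then

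$$H_i(\omega,y)=E_\omega\arctan\big((\hat\chi_{n_i}-\chi_\omega)/a_{n_i}-y\big)$$

converges to a limit $H(\omega,y)$ that is strictly decreasing in $y$. Let $\mathbf E$ denote expectation under the prior. By (5.2), changing $\zeta_i$ from 1 to 0 raises $\chi_\omega$ by $b_{n_i}\ge ta_{n_i}$. The preceding step therefore gives

$$\mathbf E\big(H_i(\omega,0)\mid\zeta_i=0\big)\le\mathbf E\big(H_i(\omega,t)\mid\zeta_i=1\big)+o(1).$$

By dominated convergence we may replace $H_i$ by $H$ on both sides. The variables $2\zeta_i-1$ are orthonormal, so their inner products with any fixed bounded function of $\omega$ tend to zero. The conditioning thus disappears in the limit, and $\mathbf EH(\omega,0)\le\mathbf EH(\omega,t)$. This contradicts the strict monotonicity of $H$. □

## 6. The series criterion

PROOF OF THEOREM 2.6. For integers $M>n$ put

$$\Sigma(n,M)=\sum_{n\le m<M}\frac{r_m^2}{\sqrt m},\qquad\Delta(n,M)=\int_0^{r_n}t\sqrt{N(t)\wedge M}\,dt.$$

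For $m\ge n$ we have $r_m^2=\int_0^{r_n}2t\,1\{m<N(t)\}\,dt$. Also $m^{-1/2}$ lies between 2 and 3 times $\sqrt{m+1}-\sqrt m$. Therefore

$$\tfrac16\Sigma(n,M)\le\Delta(n,M)-\tfrac12\sqrt n\,r_n^2\le\tfrac14\Sigma(n,M). \tag{6.1}$$

We compare this with

$$\sqrt n\,\delta_n=\int_0^{r_n}t\sqrt{N(t)\wedge(ns_n^2/t^2)}\,dt. \tag{6.2}$$

Suppose (1.2) holds. Then $\Sigma(n,n^3)\to0$, and the terms with $n\le m\le2n$ show that $\sqrt n\,r_n^2\to0$. Take $s_n=1$ and split (6.2) at $t=1/n$. This gives $\sqrt n\,\delta_n\le n^{-1/2}+\Delta(n,n^3)$, which tends to zero by (6.1). Theorem 2.4(b) yields (a).

Suppose (1.2) fails. It then fails for the rate $\min(r_n,n^{-1/4})$ as well. Otherwise this minimum would be $o(n^{-1/4})$ and so would eventually equal $r_n$. We may therefore assume $r_n\le n^{-1/4}$.

Take $s_n=n^{-\alpha'}$ and $\kappa=3/2-2\alpha'>1$. For $t\le r_n$ we have $ns_n^2/t^2\ge n^\kappa$. By (6.1) and (6.2), for large $n$,

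$$\sqrt n\,\delta_n\ge\tfrac16\Sigma(n,\lfloor n^\kappa\rfloor).$$

The right-hand side does not tend to zero, because $[n,n^2]$ is covered by a bounded number of ranges $[m,\lfloor m^\kappa\rfloor)$ with $m\ge n$. Theorem 2.5 with $a_n=n^{-1/2}$ yields (b). □

## 7. Proofs of the auxiliary results

PROOF OF PROPOSITION 4.4. Choose integers $K=K_n\to\infty$ with $K^4\sqrt n\,r_n^2\to0$. Let $\phi_1=0,\phi_2,\dots$ be smooth functions with compact support that are uniformly dense among the continuous functions with compact support. They are dense in $L_2(F)$, and integration by parts gives

$$\int(\phi_j^2-2\phi_j')\,dF=\int(\phi_j-\ell)^2\,dF-J.$$

Following Cox (1985), we minimize an empirical version of the left-hand side. Consider those $\phi_j$ with $j\le K$ which, together with their first two derivatives, are bounded by $K$. Let $\hat\ell$ minimize among them the average of $(\phi_j^2-2\phi_j')(Y-\hat\xi(Z))$ over the second sample, and let $-\hat J$ be the minimum.

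These averages differ from the integrals by $O_P(K^2r_n+K^3n^{-1/2})=o_P(1)$, uniformly over the functions considered. Hence

$$\int(\hat\ell-\ell)^2\,dF=o_P(1),\qquad\hat J=J+o_P(1).$$

If $\hat J=0$, replace it by 1. Note also that $c=\int\hat\ell'\,dF=\int\hat\ell\ell\,dF=J+o_P(1)$.

On the third sample put $d=[\hat v]_K-P_n[\hat v]_K$ and $\hat c=P_n\hat\ell'(\hat\varepsilon)$, and define

$$A_n=\hat J^{-1}P_n\big(d\,(\hat\ell(\hat\varepsilon)-\hat c\,\hat\varepsilon)\big).$$

Write $\hat\varepsilon=\varepsilon+e$ with $e=\xi-\hat\xi$, so that $\|e\|_n=O_P(r_n)$. Taylor's formula gives

$$\hat JA_n=P_n\big(d(\hat\ell(\varepsilon)-c\varepsilon)\big)+P_n\big(de(\hat\ell'(\varepsilon)-c)\big)-(\hat c-c)P_n\big(d(\varepsilon+e)\big)+O_P(K^2r_n^2).$$

Condition on everything except the errors of the third sample, and assume for now only that $\|\hat v\|_n=O_P(1)$. The second term is centered and has variance $O_P(K^4r_n^2/n)$. In the third, $\hat c-c=O_P(Kr_n)$ and $P_n(d(\varepsilon+e))=O_P(r_n)$. So the last three terms are $o_P(n^{-1/2})$.

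Since $P_nd=0$, we may center $\hat\ell$ in the first term. A calculation of the conditional variance then gives

$$A_n=P_n\big(d\,(\ell(\varepsilon)/J-\varepsilon)\big)+o_P(n^{-1/2})=O_P(n^{-1/2}).$$

If $\hat v$ is consistent, then $\|d-(v-\bar v)\|_n=o_P(1)$ because $v$ is bounded. The same calculation allows us to replace $d$ by $v-\bar v$. □

PROOF OF PROPOSITION 2.7. Take $\hat J$ from the preceding proof; its construction does not involve $\hat v$. Let $\hat\sigma^2$ be the mean squared residual in the second sample, which is consistent for $\sigma^2$. Let $e_1,e_2,\dots$ be dense in the unit ball of $(\Xi,\|\cdot\|)$. Put

$$Q(\gamma)=\hat J^{-1}\|\gamma-P_n\gamma\|_n^2+\hat\sigma^2(P_n\gamma)^2,$$

and let $\hat v$ minimize

$$Q(\gamma)+n^{1/4}\sum_{j\le n}2^{-j}\big|P_n(\gamma e_j-\mu_{e_j})\big|.$$

By linearity and Assumptions 2.1 and 2.2, the functions $ve_j-\mu_{e_j}$ have mean zero and uniformly bounded variances. So the criterion at $v$ equals $Q(v)+o_P(1)$. It follows that $Q(\hat v)\le Q(v)+o_P(1)$, that $\|\hat v\|_n=O_P(1)$, and that $P_n((\hat v-v)e_j)=o_P(1)$ for each $j$.

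By (2.3), $w$ can be approximated in $L_2(G)$ by multiples of the $e_j$. Thus $P_n(w(\hat v-v))=o_P(1)$. Expanding the quadratic form gives

$$Q(\hat v-v)=Q(\hat v)-Q(v)-2P_n\big(w(\hat v-v)\big)+o_P(1)\le o_P(1).$$

Hence $\|\hat v-v\|_n=o_P(1)$. □

PROOF OF LEMMA 5.1. Let $K$ be the smallest odd integer with $K\ge16nu_n^2$, and form $K$ disjoint groups of $\lfloor n/K\rfloor$ observations. Let $M(x,y)$ be the median of the group averages of $D(x,y)$. Let $\hat x$ minimize $\max_yM(\cdot,y)$ over $\mathscr X_n$.

Let $x$ be a point of $\mathscr X_n$ nearest to $x_*$, and let $\kappa$ be a large multiple of $u_n$. By Chebyshev's inequality, a group average of $D(x,y)$ exceeds its mean by more than $\kappa|x-y|$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}$. Since $|\mathscr X_n|e^{-K/8}\to0$, with probability tending to one

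$$M(x,y)\le\tfrac32|x-x_*|^2-\tfrac12|y-x_*|^2+\kappa^2\qquad\text{for all }y\in\mathscr X_n.$$

On this event, antisymmetry and the definition of $\hat x$ give

$$\tfrac12|\hat x-x_*|^2-\tfrac32|x-x_*|^2-\kappa^2\le M(\hat x,x)\le\max_yM(x,y)\le\tfrac32|x-x_*|^2+\kappa^2.$$

Thus $|\hat x-x_*|^2\le6|x-x_*|^2+4\kappa^2$. □
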